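# Bias Removal and Worst-Case Efficiency of Regularized Tyler Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Tyler estimator (RTE) of an $N\times N$ scatter matrix is well conditioned, resists outliers, and exists with fewer than $N$ observations. For a fixed regularization parameter $\rho$, however, it converges to a biased limit as the sample size grows. This article asks how much information the regularization actually destroys. We show that the bias can be removed exactly, and in only one continuous way, and we compute the asymptotic covariance of the corrected estimator. Its efficiency is governed by $k=N(1-\rho)$. For complex data and $k>2$, the efficiency relative to the Gaussian sample covariance matrix is at least $\frac{N}{N-1}(1-\frac2k)$, for every scatter matrix and every smooth function of its shape. This is the exact worst case when $k$ is an integer. For $k\le2$ and $N\ge3$, the worst-case efficiency is zero. We also prove that, among all smooth convex spectral penalties that make Tyler's estimator usable with a given number of observations, the RTE is minimax. For the eigenvectors, we find the exact worst case at non-integer $k$ as well, and show that their variances are monotone in $\rho$. Real data are treated at the same time.

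## I. Introduction

Many procedures in array processing and multivariate analysis need a covariance matrix only up to scale, that is, they need its *shape*. For heavy-tailed elliptical data, the standard estimator of shape is Tyler's [1], whose law does not depend on the tails and whose error is of the Gaussian order [2]. It requires more observations than variables, and a fraction $1/N$ of outliers can destroy it. Regularized Tyler estimators [3]–[6] address both weaknesses by adding a multiple $\rho$ of the identity to the fixed-point equation.

The RTE has been analyzed in two regimes. When the dimension $N$ and the sample size $n$ grow together, it is close to a linearly shrunk sample covariance matrix (SCM) [7]–[9], and the shrinkage can be undone by subtracting $\rho I$ [10]. When $N$ is fixed and $n\to\infty$, Kammoun, Couillet, Pascal and Alouini [11] proved that it has Gaussian fluctuations around a limit $\Sigma_0$, which depends nonlinearly on the scatter matrix $\Sigma$. They identified the gap between $\Sigma_0$ and $\Sigma$ as the cost of good conditioning. Tyler, Yi and Nordhausen [12] showed that this bias grows with $\rho$ and survives the subtraction of $\rho I$, and they weighed it against the breakdown point.

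A bias that is a known function of the parameter need not be a loss of information. It is therefore natural to ask whether $\Sigma$ can be recovered from $\Sigma_0$ and, if so, what the regularization still costs.

The closest earlier work concerns the spatial sign covariance matrix (SSCM), which corresponds to the limit $\rho\to1$. Magyar and Tyler [13] introduced its consistency correction, showed that Tyler's estimator dominates it, and computed the variances of its eigenprojections. On spectra with two distinct eigenvalues, they found that its efficiency can be arbitrarily close to zero. Integral formulas and a numerical inversion are given in [14], [15]. To our knowledge, no efficiency guarantee valid for all $\Sigma$ has been published for an RTE.

In Section II we invert the map $\Sigma\mapsto\Sigma_0$, and in Section III we derive the fluctuations of the corrected estimator. Section IV contains the main results. For complex data and integer $k=N(1-\rho)>2$, the largest factor by which the RTE can inflate a variance is exactly
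$$
\frac{k}{k-2}\Big(1-\frac1N\Big),
$$
and every convex spectral penalty that works with $k$ observations pays at least as much. Section V gives numerical values.

**Notation.** The data are complex, in which case we set $a=1$, or real, in which case $a=\frac12$ and "Hermitian" and "unitary" mean symmetric and orthogonal. A shape is a positive definite matrix up to a positive factor. We write $(\cdot)^*$ for the conjugate transpose, $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf 1$ for the vector of ones. Traceless Hermitian matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}AB$. Integrals without limits are over $(0,\infty)$.

## II. Removal of the asymptotic bias

We fix $N\ge2$ and $\rho\in(0,1)$, and put
$$
k=N(1-\rho)\in(0,N).
$$

**Assumption A-1.** The observations are $x_i=\tau_i\Sigma^{1/2}w_i$, where $\Sigma\succ0$, the $\tau_i$ are arbitrary nonzero scalars, and the $w_i$ are independent centered Gaussian vectors with covariance $I$, circular in the complex case.

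The RTE is the solution of
$$
\hat C=\frac kn\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I. \tag{1}
$$
It exists and is unique almost surely when $n>k$ [4], [5]. It does not depend on the $\tau_i$, which we take equal to one.

### A. Review of the results obtained in the large-$n$ regime

As $n\to\infty$, $\hat C$ converges almost surely to the unique solution of
$$
\Sigma_0=k\,\mathbb E\Big[\frac{xx^*}{x^*\Sigma_0^{-1}x}\Big]+\rho I, \tag{2}
$$
and $\Sigma_0$ is diagonal in an eigenbasis of $\Sigma$. This is proved in [11] for complex data, and Lemma 9 below covers both fields. We work in that basis and write
$$
\Sigma=\operatorname{diag}(\lambda_i),\qquad \Sigma_0=\operatorname{diag}(s_i),\qquad D=\operatorname{diag}(d_i),\quad d_i=\lambda_i/s_i .
$$

Both equations can be expressed through spatial signs. Let $\mathcal S(B)=\mathbb E[yy^*/\|y\|^2]$ for a centered Gaussian vector $y$ with covariance $B$, and let
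$$
S_n(C)=\frac1n\sum_{i=1}^n\frac{C^{-1/2}x_ix_i^*C^{-1/2}}{x_i^*C^{-1}x_i},\qquad \Psi(C)=\frac{I-\rho C^{-1}}{k}.
$$
Then (1) and (2) read
$$
S_n(\hat C)=\Psi(\hat C),\qquad \mathcal S\big(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}\big)=\Psi(\Sigma_0). \tag{3}
$$

For any positive diagonal $D$, define
$$
P_i=\frac{d_i|w_i|^2}{w^*Dw},\qquad p=p(D)=\mathbb EP,\qquad L(t)=\prod_{i=1}^N(1+d_it)^{-a}.
$$
Here and from now on, $w_i$ denotes the $i$th coordinate of a standard Gaussian vector $w$. Then $\mathcal S(D)=\operatorname{diag}(p)$ and, as in [11], [14],
$$
p_i=a\int\frac{d_i}{1+d_it}\,L(t)\,dt. \tag{4}
$$
In particular, $p_i<p_j$ if and only if $d_i<d_j$.

### B. Inversion of the limit

The injectivity in the next lemma is stated in [13]. We also need the range.

**Lemma 1.** *The map $\mathcal S$ is a homeomorphism from the set of shapes onto the positive definite matrices of trace one.*

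*Proof.* See Appendix A. ∎

**Theorem 2.** *The map $\Sigma\mapsto\Sigma_0$ is a bijection from the set of shapes onto*
$$
\mathcal C_\rho=\{C:\ C\succ\rho I,\ \operatorname{tr}C^{-1}=N\}.
$$
*Its inverse is the continuous map $\Gamma(C)=C^{1/2}\mathcal S^{-1}(\Psi(C))C^{1/2}$. As $\Sigma$ varies, $D$ takes, up to scale, exactly the values for which*
$$
\max_i p_i(D)<1/k. \tag{5}
$$

*Proof.* A matrix $C\succ0$ lies in $\mathcal C_\rho$ if and only if $\Psi(C)$ is positive definite with trace one. Hence $\Sigma_0\in\mathcal C_\rho$ by (3). By Lemma 1, a given $C\in\mathcal C_\rho$ solves (2) if and only if $\Sigma\propto\Gamma(C)$. This proves the bijection.

Next, (3) gives $kp_i=1-\rho/s_i<1$. Conversely, if $D$ satisfies (5), then $s_i=\rho/(1-kp_i)$ and $\lambda_i=s_id_i$ solve (3). ∎

For $n\ge N$, the matrix $\hat C$ lies in $\mathcal C_\rho$ almost surely. We can therefore define the *corrected RTE*
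$$
\hat\Sigma=\Gamma(\hat C)=\hat C^{1/2}\,\mathcal S^{-1}\big(S_n(\hat C)\big)\,\hat C^{1/2}. \tag{6}
$$
It has the same ordered eigenvectors as $\hat C$. Its eigenvalues are obtained from the convex problem in $N$ variables described in Appendix A.

By Theorem 2, $\hat\Sigma$ is strongly consistent for the shape, and $\Gamma$ is the only continuous map on $\mathcal C_\rho$ that achieves this for every $\Sigma$. The variance of $\hat\Sigma$ thus measures what the RTE itself retains about $\Sigma$.

## III. Second order statistics of the corrected estimator

We measure the error by the traceless matrix
$$
\Delta_n=\frac{N\,\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}}{\operatorname{tr}(\Sigma^{-1}\hat\Sigma)}-I .
$$
Its covariance will be expressed through the ratios
$$
R(\ell)=\frac{\int t\,\ell(t)\,dt}{\big(\int\ell(t)\,dt\big)^2},\qquad r(b,c)=R\Big(\frac{L(t)}{(1+bt)(1+ct)}\Big).
$$
Note that $R$ is unchanged when $t$ is rescaled.

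The difficult part concerns the eigenvalues. It involves the inverse, on $\mathbf 1^\perp$, of the Jacobian
$$
J=\frac{\partial p}{\partial\log d}=\operatorname{diag}(p)-\mathbb E[PP^{\mathsf T}].
$$
The moments in $J$ are the Lauricella functions of [11]. The key observation is that $J$ nevertheless has elementary eigenvectors.

Let $\Theta$ be the compression of $D^{-1}$ to $\mathbf 1^\perp\subset\mathbb R^N$. Let $e_1,\dots,e_{N-1}$ be an orthonormal eigenbasis of $\Theta$, with eigenvalues $1/\delta_j$. Then $0<\delta_j\le\max_id_i$. Let $T$ be a positive random variable with $\mathbb P(T>t)=L(t)$, and put
$$
X_j=\frac{\delta_jT}{1+\delta_jT},\qquad \mu_j=\mathbb EX_j,\qquad Z_j=\frac{X_j}{\mu_j(1-\mu_j)},\qquad \gamma_j=p^{\mathsf T}e_j .
$$

**Lemma 3.** *We have $Je_j=a\mu_je_j$. In the basis $(e_j)$, the operator $aJ^{-1}\operatorname{Cov}(P)J^{-1}$ has entries*
$$
r(\delta_j,\delta_j)\,1_{\{j=l\}}+\frac{\gamma_j\gamma_l}{a}\operatorname{Cov}(Z_j,Z_l). \tag{7}
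$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *Under Assumption A-1, $\sqrt n\,\Delta_n$ converges in distribution to a centered Gaussian matrix $\Delta$ such that*
$$
\operatorname{Var}\langle H,\Delta\rangle=a^{-1}\langle H,\mathcal VH\rangle
$$
*for every traceless Hermitian $H$. The operator $\mathcal V$ depends only on $D$ and is block diagonal:*

- *on matrices supported by the entries $(i,j)$ and $(j,i)$, with $i\ne j$, it is multiplication by $r(d_i,d_j)$;*
- *on diagonal matrices, it is given by (7).*

*Proof.* See Appendix C. ∎

With this normalization, the SCM of Gaussian data has $\mathcal V=\mathrm{Id}$, and Tyler's estimator has $\mathcal V=(1+\frac1{aN})\mathrm{Id}$. By the delta method, $1/\|\mathcal V\|$ is the smallest asymptotic efficiency of $\hat\Sigma$, relative to the Gaussian SCM, over all smooth functions of the shape.

At $\Sigma=I$ we have $\gamma_j=0$ and $r=1+\frac1{aN}$, so the corrected RTE matches Tyler's estimator for every $\rho$. Any loss occurs away from sphericity.

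## IV. Worst-case efficiency

### A. The whole shape matrix

The quantity of interest is
$$
W_N(k)=\sup_{\Sigma\succ0}\|\mathcal V\|.
$$
By Theorem 2, this is a supremum over the set (5). In particular, $W_N$ is nonincreasing in $k$.

Rescale $D$ so that $\max_id_i=1$. By (4) and (5), $L$ then belongs to the class $\mathcal L_k$ of finite products
$$
\ell(t)=\prod_i(1+c_it)^{-a}\quad\text{with}\quad 0\le c_i\le1\quad\text{and}\quad\int\frac{\ell(t)}{1+t}\,dt\le\frac1{ak}.
$$
Since $1/a$ is an integer, this class is stable under division by $1+ct$ for $0\le c\le1$.

For $ak\ge2$, define
$$
L_k(t)=(1+t)^{-a\lfloor k\rfloor}(1+\eta t)^{-a},
$$
where $\eta\in[0,1)$ is the unique number with $\int L_k(t)(1+t)^{-1}dt=\frac1{ak}$. When $k$ is an integer, $\eta=0$.

The next two lemmas control the two terms of (7).

**Lemma 5.** *If $ak>2$ and $\ell\in\mathcal L_k$, then*
$$
R(\ell)\le R(L_k)\le\frac{ak-1}{ak-2}.
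$$

**Lemma 6.** *If $ak>2$ and $D$ satisfies (5), then $\operatorname{Var}Z_j\le\dfrac{ak}{ak-2}$ for every $j$.*

*Proofs.* See Appendix D. ∎

**Theorem 7.**

1. *If $ak>2$, then*
$$
W_N(k)\le\frac{ak}{ak-2}\Big(1-\frac1{aN}\Big). \tag{8}
$$
2. *If in addition $k$ is an integer, then equality holds in (8).*
3. *$W_N(k)=\infty$ if and only if $k\le\min(2/a,\,N-1)$.*

*Proof.* See Appendix E. ∎

In terms of $\rho$, the right-hand side of (8) is
$$
\frac{(N-1)(1-\rho)}{N(1-\rho)-2}\ \ \text{(complex data)},\qquad \frac{(N-2)(1-\rho)}{N(1-\rho)-4}\ \ \text{(real data)}.
$$
The supremum is approached when $k$ equally strong sources dominate a white noise floor. The parameter that suffers most is the ratio of the two eigenvalue levels.

For non-integer $k\in(2/a,N-1)$ we do not determine $W_N(k)$ exactly. By monotonicity, it lies between the values of the right-hand side of (8) at $\lceil k\rceil$ and at $k$.

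**Remark.** Breakdown points of uncorrected RTEs are studied in [12]. Appendix G checks that, for $k>1$ and each fixed $\Sigma$, the corrected RTE has asymptotic contamination breakdown point $\varepsilon^*=1/k$. Theorem 7 therefore implies, in every dimension,
$$
\text{efficiency}\ \ge\ 1-2\varepsilon^*\ \ \text{(complex)},\qquad \text{efficiency}\ \ge\ 1-4\varepsilon^*\ \ \text{(real)}.
$$
Letting $N\to\infty$ in item 2 shows that the constants 2 and 4 cannot be reduced.

### B. The eigenvectors

The correction leaves eigenvectors unchanged, so this subsection applies to the ordinary RTE.

Suppose that the $\lambda_i$ are distinct. Let $v_i$ and $\hat v_i$ be the corresponding unit eigenvectors of $\Sigma$ and $\hat C$, with $v_i^*\hat v_i\ge0$. For $j\ne i$, first-order perturbation gives
$$
v_j^*\hat v_i=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i-\lambda_j}\,[\Delta_n]_{ji}+o_p(n^{-1/2}).
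$$
By Theorem 4, the asymptotic variance of $\sqrt n\,v_j^*\hat v_i$ is the classical Gaussian value $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$ multiplied by $r(d_i,d_j)$.

**Theorem 8.**

1. *For every $\Sigma$ and all $i\ne j$, the factor $r(d_i,d_j)$ is nondecreasing in $\rho$.*
2. *For every real $k$ with $2/a\le k\le N-2$,*
$$
\sup_{\Sigma}\ \max_{i\ne j}\ r(d_i,d_j)=R(L_k).
$$
*This value is $\frac{ak-1}{ak-2}$ for integer $k>2/a$, and it is infinite for $k=2/a$.*

*Proof.* See Appendix F. ∎

Thus, in the large-$n$ regime, increasing $\rho$ never makes an eigenvector less variable.

### C. Optimality among convex penalties

One may wonder whether the loss in Theorem 7 is peculiar to diagonal loading. Call *penalty* any differentiable, convex, permutation-symmetric function $\omega:\mathbb R^N\to\mathbb R$ with $\omega(z+c\mathbf 1)=\omega(z)+c$. Let $z(C)$ be the vector of log-eigenvalues of $C$, and let $\hat C$ now minimize the scale-invariant criterion
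$$
F_n(C)=\frac1n\sum_{i=1}^n\log\frac{x_i^*C^{-1}x_i}{x_i^*x_i}+\omega(z(C)).
$$
Geodesically convex penalties of this kind are studied in [3], [16].

The mean $\omega(z)=\bar z$ gives Tyler's estimator. The RTE corresponds to
$$
\omega_k(z)=\frac1k\sum_iz_i+\frac{N-k}{k}\log\sum_ie^{-z_i}.
$$
Indeed, the critical points for $\omega_k$ satisfy $kS_n(C)=I-(N-k)C^{-1}/\operatorname{tr}C^{-1}$, which is (1) under the normalization $\operatorname{tr}C^{-1}=N$.

**Lemma 9.** *For every penalty $\omega$, the following hold.*

1. *$F_n$ is geodesically convex. Any minimizer can be written $\hat C=U\operatorname{diag}(e^{z_i})U^*$, with $U$ unitary and $S_n(\hat C)=U\operatorname{diag}(\nabla\omega(z))U^*$.*
2. *Almost surely, minimizers exist for large $n$ and converge, as shapes, to $\Sigma_0=\operatorname{diag}(e^{z_i})$. Up to multiples of $\mathbf 1$, the vector $z$ is characterized by $p(\Sigma\Sigma_0^{-1})=\nabla\omega(z)$.*

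*Proof.* See Appendix G. ∎

The last expression in (6) defines a corrected estimator for any penalty. Theorem 4 applies to it with $D=\Sigma\Sigma_0^{-1}$, because its proof uses only that $\hat C$ converges to a matrix commuting with $\Sigma$. Let $W(\omega)=\sup_\Sigma\|\mathcal V\|$.

A main purpose of regularization is to cope with $m<N$ observations. We call $\omega$ *$m$-admissible* if $F_m$ has a minimizer for at least one sample of $m$ nonzero vectors.

**Theorem 10.** *For every integer $1\le m\le N-1$,*
$$
\inf_{\omega\ m\text{-admissible}}W(\omega)=
\begin{cases}\dfrac{am}{am-2}\Big(1-\dfrac1{aN}\Big),& am>2,\\[2mm] \infty,& am\le2.\end{cases}
$$
*The infimum is approached by the RTE as $k\uparrow m$.*

*Proof.* See Appendix H. ∎

The constant in (8) is therefore the price that any fixed penalty of this class pays for working with so few observations.

## V. Numerical results

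Table I evaluates Theorems 7 and 8 for complex data. Its entries come from the closed forms, not from simulation. The first three rows use the values of $N$ and $\rho$ at which [11] compares the two asymptotic regimes.

**Table I.** Worst-case efficiency relative to the Gaussian SCM, and breakdown point.

| $N$ | $\rho$ | $k$ | Whole shape | Eigenvectors | Tyler's estimator | Breakdown (RTE / Tyler) |
|---|---|---|---|---|---|---|
| 4 | 0.5 | 2 | 0 | 0 | 0.800 | 50% / 25% |
| 16 | 0.5 | 8 | 0.800 | 0.857 | 0.941 | 12.5% / 6.3% |
| 32 | 0.5 | 16 | 0.903 | 0.933 | 0.970 | 6.3% / 3.1% |
| 100 | 0.8 | 20 | 0.909 | 0.947 | 0.990 | 5% / 1% |
| 100 | 0.9 | 10 | 0.808 | 0.889 | 0.990 | 10% / 1% |
| 100 | 0.97 | 3 | 0.337 | 0.500 | 0.990 | 33% / 1% |

The value of $\rho$ alone says little. With $\rho=0.5$ and $N=4$ there is no guarantee at all. With $\rho=0.9$ and $N=100$, the efficiency exceeds 80% however ill-conditioned $\Sigma$ is.

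As a check against earlier work, take real data and let $D$ have $m>2$ entries equal to 1 and the others equal to $\epsilon\to0$. Then $r(1,\epsilon)\to m/(m-2)$. The efficiency relative to Tyler's estimator tends to $(1+\frac2N)(1-\frac2m)$, which is formula (3.20) of [13]. This direction is not the least favorable one: by Theorem 7, the worst case stays finite only from $m=5$ on.

## VI. Conclusions

The large-$n$ bias of the RTE can be removed entirely, and the remaining cost is an increase in variance. We bounded this increase uniformly in the scatter matrix, found its exact worst case for integer $N(1-\rho)$, and located the threshold at which it becomes infinite. No other smooth convex spectral penalty offers a better guarantee for the same sample requirement.

These results keep the penalty fixed and let $n\to\infty$ before taking the worst case. Finite-sample versions, and the exact value of $W_N(k)$ for non-integer $k$, are not settled here.

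## Appendix A. Proof of Lemma 1

Let $\Phi(y)=\mathbb E\log\sum_ie^{y_i}|w_i|^2$. At $y=\log d$, its gradient is $p(D)$ and its Hessian is $J$. We have
$$
h^{\mathsf T}Jh=\mathbb E\Big[\sum_iP_ih_i^2-\Big(\sum_iP_ih_i\Big)^2\Big]>0
$$
unless $h\propto\mathbf 1$.

Let $\pi$ be a probability vector with positive entries. The function $\Phi(y)-\pi^{\mathsf T}y$ is invariant along $\mathbf 1$, and
$$
\Phi(y)-\pi^{\mathsf T}y\ \ge\ \mathbb E\log|w_1|^2+(\min_i\pi_i)(\max y-\min y).
$$
It therefore has a unique critical point on $\mathbf 1^\perp$, namely its minimizer. So $p(D)=\pi$ has a unique solution up to scale, which depends smoothly on $\pi$ by the inverse function theorem.

For unitary $U$, we have $\mathcal S(UDU^*)=U\operatorname{diag}(p(D))U^*$. By (4), $B$ and $\mathcal S(B)$ have the same eigenspaces, so $\mathcal S$ is bijective. Continuity of the inverse follows from the diagonal case and the compactness of the unitary group. ∎

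## Appendix B. Proof of Lemma 3

Put $q=a\,w^*Dw$, $g_i(t)=d_i/(1+d_it)$ and $\sigma=\sum_ig_i$. The variables $a|w_i|^2$ are independent Gamma$(a,1)$, so $\mathbb Ee^{-tq}=L(t)$. Also $g_i'=-g_i^2$, and $T$ has density $-L'=a\sigma L$. The identities $q^{-1}=\int e^{-tq}dt$ and $q^{-2}=\int te^{-tq}dt$ give (4) and
$$
M:=\mathbb E[PP^{\mathsf T}]=\int t\,\big(a^2gg^{\mathsf T}+a\operatorname{diag}(g)^2\big)L\,dt. \tag{9}
$$

*Step 1: a resolvent identity.* Let $K(t)=\operatorname{diag}(g)-gg^{\mathsf T}/\sigma$. For $h\perp\mathbf 1$, let $\varphi_h(t)=g^{\mathsf T}h/\sigma$. The vector $Kh$ has entries $g_i(h_i-\varphi_h)$. It is orthogonal to $\mathbf 1$ and satisfies
$$
(D^{-1}+t)Kh=h-\varphi_h\mathbf 1. \tag{10}
$$
Projecting (10) on $\mathbf 1^\perp$ shows that $K(t)=(\Theta+t)^{-1}$ there.

Now take $h=e_j$ and form the inner product of (10) with $\mathbf 1$. This shows that $\varphi_{e_j}(t)$ is a constant multiple of $(1+\delta_jt)^{-1}$. By (4), $\mathbb E\varphi_h(T)=p^{\mathsf T}h$, which identifies the constant:
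$$
\varphi_{e_j}(T)=\gamma_j\,\frac{1-X_j}{1-\mu_j}. \tag{11}
$$

*Step 2: the Jacobian.* Since $(tg_i)'=g_i-tg_i^2$, equations (4) and (9) and an integration by parts give
$$
J=a\int\operatorname{diag}\big((tg)'\big)L\,dt-a^2\int t\,gg^{\mathsf T}L\,dt=a^2\int t\sigma KL\,dt=a\,\mathbb E[TK(T)].
$$
Step 1 then yields $Je_j=a\mu_je_j$.

*Step 3: the covariance.* Write $\varphi=\varphi_h$. Differentiating $\sigma\varphi^2=(g^{\mathsf T}h)^2/\sigma$ gives
$$
(\sigma\varphi^2)'=-2\varphi\sum_ig_i^2h_i+\varphi^2\sum_ig_i^2,
$$
so that $\|Kh\|^2=\sum_ig_i^2h_i^2+(\sigma\varphi^2)'$.

Multiply by $atL$ and integrate by parts. The boundary terms vanish because $t\sigma\le N$, $\varphi$ is bounded and $L(\infty)=0$. We obtain
$$
\begin{aligned}
a\int t\|Kh\|^2L\,dt&=a\int t\sum_ig_i^2h_i^2\,L\,dt+a^2\int t\sigma^2\varphi^2L\,dt-a\int\sigma\varphi^2L\,dt\\
&=h^{\mathsf T}Mh-\mathbb E\varphi(T)^2 .
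\end{aligned}
$$
Since $\mathbb E\varphi(T)=p^{\mathsf T}h$, this says
$$
\operatorname{Var}(h^{\mathsf T}P)=a\int t\,\|(\Theta+t)^{-1}h\|^2L\,dt+\operatorname{Var}\varphi_h(T).
$$

We have $\mu_j=\delta_j\int(1+\delta_jt)^{-2}L\,dt$. Hence the first quadratic form on the right is diagonal in the basis $(e_j)$, with entries $a\mu_j^2r(\delta_j,\delta_j)$. By (11), the second has entries $\gamma_j\gamma_l\mu_j\mu_l\operatorname{Cov}(Z_j,Z_l)$. Multiplying by $a/(a^2\mu_j\mu_l)$ gives (7). ∎

## Appendix C. Proof of Theorem 4

*Linearization.* For $C\succ0$ and small traceless Hermitian $Y$, define the smooth map
$$
G(C,Y)=\mathcal S\big(C^{-1/2}\Sigma^{1/2}(I+Y)\Sigma^{1/2}C^{-1/2}\big).
$$
Then $G(C,0)=\mathbb ES_n(C)$ for fixed $C$, and $G(\hat C,\Delta_n)=S_n(\hat C)$ by (6).

Near $\Sigma_0$, the summands of $S_n(C)$ are bounded and Lipschitz in $C$, uniformly in $x$. Such a class is Donsker, so its empirical process is asymptotically equicontinuous [17, Example 19.7 and Lemma 19.24]. Since $\hat C\to\Sigma_0$,
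$$
\sqrt n\,\big(G(\hat C,\Delta_n)-G(\hat C,0)\big)=\sqrt n\,\big(S_n(\Sigma_0)-\mathcal S(D)\big)+o_p(1).
$$
In particular $S_n(\hat C)\to\mathcal S(D)$ in probability, so $\Delta_n\to0$ by Lemma 1. The left-hand side is therefore $(\mathcal J+o_p(1))\sqrt n\,\Delta_n$, where $\mathcal J=\partial_YG(\Sigma_0,0)$.

Put $f_H=w^*D^{1/2}HD^{1/2}w/w^*Dw$. The right-hand side is asymptotically Gaussian, with covariance operator $\mathcal K$ given by $\langle H,\mathcal KH\rangle=\operatorname{Var}f_H$. Differentiating the Gaussian density gives
$$
\langle H,\mathcal JY\rangle=a\operatorname{Cov}(f_H,\,w^*Yw).
$$
We check below that $\mathcal J$ is symmetric and invertible. The limit law then follows, with $\mathcal V=a\mathcal J^{-1}\mathcal K\mathcal J^{-1}$.

*The blocks.* The law of $w$ is invariant under sign changes of its coordinates. Hence $\mathcal J$ and $\mathcal K$ have the block structure stated in the theorem. On diagonal matrices they equal $J$ and $\operatorname{Cov}(P)$, and Lemma 3 applies.

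If $H$ and $Y$ are supported by $(i,j)$ and $(j,i)$, then
$$
\mathbb E\big[(w^*Hw)(w^*Yw)\,\big|\,|w_1|,\dots,|w_N|\big]=a^{-1}\langle H,Y\rangle\,|w_i|^2|w_j|^2 .
$$
On this block, $\mathcal J$ and $\mathcal K$ are therefore the positive scalars
$$
\mathcal J=a\sqrt{d_id_j}\;\mathbb E\frac{|w_i|^2|w_j|^2}{q},\qquad \mathcal K=a\,d_id_j\;\mathbb E\frac{|w_i|^2|w_j|^2}{q^2}.
$$
Finally,
$$
\mathbb E\big[|w_i|^2|w_j|^2e^{-tq}\big]=\frac{L(t)}{(1+d_it)(1+d_jt)},
$$
so $a\mathcal K/\mathcal J^2=r(d_i,d_j)$. ∎

## Appendix D. Proofs of Lemmas 5 and 6

Throughout this appendix, $\kappa=ak$.

*A comparison principle.* We use a single-crossing argument of the kind that is classical in total positivity [18]. Each function considered has the form
$$
\ell(t)=\exp\Big(-a\int\frac{t\,\nu(x)}{1+xt}\,dx\Big).
$$
For $\prod_i(1+c_it)^{-a}$, we have $\nu(x)=\#\{i:c_i>x\}$. For $(1+ct)^{-\kappa}$, we have $\nu(x)=k\,1_{\{x<c\}}$.

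Write $\ell_1\lhd\ell_2$ if there is $x_0\in[0,\infty)$ such that $\nu_1\ge\nu_2$ on $(0,x_0)$ and $\nu_1\le\nu_2$ on $(x_0,\infty)$. In that case
$$
\frac{1+x_0t}{at}\log\frac{\ell_2(t)}{\ell_1(t)}=\int(\nu_1-\nu_2)(x)\,\frac{1+x_0t}{1+xt}\,dx
$$
is nondecreasing in $t$, because the kernel increases with $t$ for $x<x_0$ and decreases for $x>x_0$. So there is $t_0\in[0,\infty]$ with $\ell_1\ge\ell_2$ before $t_0$ and $\ell_1\le\ell_2$ after it.

Consequently, if $\ell_1\lhd\ell_2$, $\psi>0$, and $\chi\ge0$ is nondecreasing, then
$$
\int\psi\ell_1\le\int\psi\ell_2<\infty\quad\Longrightarrow\quad\int\chi\psi\ell_1\le\int\chi\psi\ell_2. \tag{12}
$$
For finite $t_0$, this follows by integrating $\chi\psi(\ell_1-\ell_2)\le\chi(t_0)\psi(\ell_1-\ell_2)$. For $t_0=\infty$, the hypothesis forces $\ell_1=\ell_2$.

*Proof of Lemma 5.* Let $\ell\in\mathcal L_k$, with counting function $\nu_1$. Let $\ell_*$ be either $L_k$ or $(1+t)^{-\kappa}$. We claim that $\ell\lhd\ell_*(c\,\cdot)$ for every $c\ge1$.

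Let $\nu_2$ correspond to $\ell_*(c\,\cdot)$. Both $\nu_1$ and $\nu_2$ vanish on $[c,\infty)$. On $(0,c)$, the function $\nu_2$ is either constant or takes only the values $\lfloor k\rfloor+1$ and $\lfloor k\rfloor$. Since $\nu_1$ is integer-valued and nonincreasing, once $\nu_1<\nu_2$ at some point, $\nu_1\le\nu_2$ from that point on. This proves the claim.

Apply (12) with $c=1$, $\psi=(1+t)^{-1}$ and $\chi=1+t$. This gives $\int\ell\le\int\ell_*$. We may therefore take $c=\int\ell_*/\int\ell\ge1$, for which $\ell$ and $\ell_*(c\,\cdot)$ have the same integral. Applying (12) with $\psi=1$ and $\chi=t$ gives
$$
R(\ell)\le R(\ell_*(c\,\cdot))=R(\ell_*).
$$
The choice $\ell_*=L_k$ proves the first inequality. The choice $\ell=L_k$ and $\ell_*=(1+t)^{-\kappa}$ proves the second, since $R((1+t)^{-\kappa})=\frac{\kappa-1}{\kappa-2}$. ∎

*Proof of Lemma 6.* Normalize $\max_id_i=1$ and drop the index $j$, so that $\delta\le1$. Put
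$$
I_2=\int\frac{L\,dt}{(1+\delta t)^2},\qquad I_3=\int\frac{L\,dt}{(1+\delta t)^3},\qquad B=\int\frac{tL\,dt}{(1+\delta t)^3},\qquad \xi=\frac{B}{I_2^2}.
$$
Then $\mu=\delta I_2$ and $\mathbb EX^2=2\delta^2B$, so
$$
\operatorname{Var}Z=\frac{2\xi-1}{(1-\mu)^2}.
$$
Also $0<I_3=I_2-\delta B=I_2(1-\mu\xi)$.

Let $R_0=\frac{\kappa-1}{\kappa-2}$. Lemma 5, applied to $L/(1+\delta t)^3$, gives $B\le R_0I_3^2$. Equivalently, $\xi\le R_0(1-\mu\xi)^2$.

If $\xi\ge1$, it follows that $\xi\le R_0(1-\mu)^2$. Hence $\operatorname{Var}Z\le2R_0-1=\frac{\kappa}{\kappa-2}$.

If $\xi<1$, we use
$$
\mu\le\mathbb E\frac{T}{1+T}=\int\frac{L\,dt}{(1+t)^2}\le\frac1\kappa .
$$
This gives $\operatorname{Var}Z\le\frac{\kappa^2}{(\kappa-1)^2}\le\frac{\kappa}{\kappa-2}$. ∎

## Appendix E. Proof of Theorem 7

*Item 1.* Put $\kappa=ak$ and normalize $\max_id_i=1$. By Lemma 5, every $r(d_i,d_j)$ and every $r(\delta_j,\delta_j)$ is at most $\frac{\kappa-1}{\kappa-2}$.

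The second matrix in (7) is positive semidefinite, so its norm is at most its trace. By (5),
$$
\sum_j\gamma_j^2=\|p\|^2-\frac1N\le\frac1k-\frac1N .
$$
Lemma 6 now gives
$$
\|\mathcal V\|\le\frac{\kappa-1}{\kappa-2}+\frac1a\Big(\frac1k-\frac1N\Big)\frac{\kappa}{\kappa-2}=\frac{\kappa}{\kappa-2}\Big(1-\frac1{aN}\Big). \tag{13}
$$

*A two-level family.* For an integer $1\le m\le N-1$ and $0<\epsilon<1$, let $D_{m,\epsilon}$ have $m$ entries equal to 1 and $N-m$ entries equal to $\epsilon$. Its largest $p_i$ is smaller than $1/m$, so (5) holds for every $k\le m$.

Let $e_1$ be a unit vector of $\mathbf 1^\perp$ that is constant on each of the two groups. By symmetry it is an eigenvector of $\Theta$, and
$$
\frac1{\delta_1}=\frac{N-m}N+\frac m{N\epsilon},
$$
so $\epsilon\le\delta_1\le N\epsilon$. As $\epsilon\to0$, we have $L(t)\uparrow(1+t)^{-am}$ and $\gamma_1^2=\|p\|^2-\frac1N\to\frac1m-\frac1N$. By (7),
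$$
\|\mathcal V\|\ge r(\delta_1,\delta_1)+a^{-1}\gamma_1^2\operatorname{Var}Z_1. \tag{14}
$$

*Item 2.* Take $m=k$ and let $\epsilon\to0$. Dominated convergence gives
$$
r(\delta_1,\delta_1)\to\frac{\kappa-1}{\kappa-2},\qquad \frac{\mu_1}{\delta_1}\to\frac1{\kappa-1},\qquad \frac{\mathbb EX_1^2}{\delta_1^2}\to\frac2{(\kappa-1)(\kappa-2)} .
$$
Hence $\operatorname{Var}Z_1\to\frac\kappa{\kappa-2}$, and the right-hand side of (14) converges to that of (13).

*Item 3.* Suppose that $am\le2$, and let $\ell=L/(1+\delta_1t)^2$. On $(0,1/\epsilon)$, the ratio $\ell(t)/(1+t)^{-am}$ lies between a positive constant and 1. Beyond $1/\epsilon$, we have $\ell(t)\le t^{-am}(\epsilon t)^{-2}$, which contributes at most $\epsilon^{am-1}$ to $\int\ell$. Therefore, with $c>0$ independent of $\epsilon$,
$$
r(\delta_1,\delta_1)\ge c\,\frac{\int_0^{1/\epsilon}t(1+t)^{-am}dt}{\big(\int_0^{1/\epsilon}(1+t)^{-am}dt\big)^2}\longrightarrow\infty .
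$$
Taking $m=\min(2/a,N-1)$ shows that $W_N(k)=\infty$ for all $k\le m$.

Conversely, if $k>2/a$, item 1 applies. If $k>N-1$, then (5) gives $p_i>1-(N-1)/k>0$ for all $i$. By Lemma 1, $D$ then stays in a compact set of shapes, on which $\mathcal V$ is continuous. ∎

## Appendix F. Proof of Theorem 8

*Item 1.* We first show that $d_i/d_j$ is nondecreasing in $\rho$ whenever $\lambda_i\ge\lambda_j$. For real data this is contained in [12, Theorem 5.2]. The following argument covers both fields.

With $y_i=\log(\rho d_i)$, equation (3) is equivalent to
$$
kp_i+e^{y_i}/\lambda_i=1,\qquad i=1,\dots,N.
$$
Since $\lambda_i=e^{y_i}/(1-kp_i)$, the vectors $\lambda$, $d$ and $p$ are ordered in the same way.

The Jacobian of this system in $y$ is $kJ+\operatorname{diag}(1-kp_i)=I-kM$. The matrix $kM$ is nonnegative, with row sums $kp_i<1$. By uniqueness and the implicit function theorem, $y$ is differentiable in $k$, and
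$$
-\frac{dy}{dk}=\sum_{j\ge0}(kM)^jp .
$$
By (9), $M$ preserves the cone of nonnegative vectors ordered like $d$. So $-dy/dk$ lies in this cone. Since $k$ decreases with $\rho$, the ratios are monotone as claimed.

Now fix $i\ne j$ and $\rho<\tilde\rho$. Write the functions $L/((1+d_it)(1+d_jt))$ at these two values as
$$
\ell=\prod_l(1+c_lt)^{-a},\qquad \tilde\ell=\prod_l(1+\tilde c_lt)^{-a}.
$$
We have just shown that $\tilde c_l/c_l$ is a nondecreasing function of $c_l$. For any $c>0$, there is thus $x_0$ such that $c\tilde c_l\ge c_l$ when $c_l\ge x_0$, and $c\tilde c_l<c_l$ when $c_l<x_0$.

For $x>x_0$, $c_l>x$ implies $c\tilde c_l>x$. For $x<x_0$, $c\tilde c_l>x$ implies $c_l>x$. Hence $\ell\lhd\tilde\ell(c\,\cdot)$. Choose $c$ so that the two integrals agree, and apply (12) with $\psi=1$ and $\chi=t$. This gives $R(\ell)\le R(\tilde\ell)$.

*Item 2.* For $ak>2$, the upper bound is Lemma 5. For $ak=2$, we have $R(L_k)=\infty$ and there is no upper bound to prove.

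For the lower bound, let $D$ have $\lfloor k\rfloor$ entries equal to 1, one entry equal to $\eta$ if $\eta>0$, and all other entries equal to $\epsilon$. Since $k\le N-2$, at least two entries equal $\epsilon$. We have $L<L_k$, so (5) holds by (4). By monotone convergence, $r(\epsilon,\epsilon)\to R(L_k)$ as $\epsilon\to0$.

Condition (5) is open, so a small perturbation makes the eigenvalues distinct without changing this limit. ∎

## Appendix G. Proofs of Lemma 9 and of the Remark

*Item 1 of Lemma 9.* Along a geodesic $C_t=C^{1/2}e^{tH}C^{1/2}$, the function $\log x^*C_t^{-1}x$ is the logarithm of a sum of exponentials. It is thus convex, and it is strictly convex for almost every $x$ unless $H$ is scalar.

For the geodesic midpoint $A\#B$, the vector $z(A\#B)$ is majorized by the average of the decreasingly ordered vectors $z(A)$ and $z(B)$ [19]. Since $\omega$ is symmetric and convex, $\omega\circ z$ is geodesically convex; see also [16].

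Let $\hat C$ be a minimizer and put $A=\hat C^{1/2}S_n(\hat C)\hat C^{1/2}$. The penalty is constant along $e^{tQ}\hat Ce^{-tQ}$ for skew-Hermitian $Q$. Stationarity gives $\operatorname{tr}(Q[\hat C^{-1},A])=0$ for all such $Q$. The commutator is itself skew-Hermitian, so it vanishes.

Thus $\hat C$ and $S_n(\hat C)$ have a common eigenbasis. Differentiating $F_n$ with respect to the log-eigenvalues in this basis shows that $S_n(\hat C)$ has eigenvalues $\nabla\omega(z)$.

*Item 2 of Lemma 9.* Let $F=\mathbb EF_n$. Keeping only the smallest eigenvalue of $C$ gives
$$
\mathbb E\log\frac{x^*C^{-1}x}{x^*x}\ge-\min z(C)-c_\Sigma, \tag{15}
$$
where $c_\Sigma$ depends only on $\Sigma$. Symmetry and convexity give $\omega(z)\ge\bar z+\omega(0)$. So $F$ is coercive and strictly geodesically convex on $\{\det C=1\}$, and it has a unique minimizer $\Sigma_0$ there.

The function $F$ is invariant under sign changes of the coordinates, so $\Sigma_0$ is diagonal. On diagonal matrices, $F$ equals the convex function $\Phi(\log\lambda-z)+\omega(z)$ up to a constant. This gives the stated characterization.

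The summands of $F_n$ are locally bounded and Lipschitz in $C$, uniformly in $x$. Hence $F_n\to F$ locally uniformly, almost surely. On the boundary of any geodesic ball around $\Sigma_0$, we then have $F_n>F_n(\Sigma_0)$ for large $n$. By convexity, minimizers exist and all lie inside the ball. ∎

*Proof of the Remark.* Replace a fraction $\varepsilon$ of the law of $x$ by an arbitrary law on the nonzero vectors. We have $\omega_k(z)\ge\frac1k\max z+(1-\frac1k)\min z$. Also $\log(x^*C^{-1}x/x^*x)\ge-\max z$ for every $x$. Together with (15), this gives
$$
F(C)\ge\Big(\frac1k-\varepsilon\Big)(\max z-\min z)-(1-\varepsilon)c_\Sigma,\qquad F(I)=\omega_k(0).
$$

For $\varepsilon<1/k$, the solution $C$ of (2) therefore exists and stays in a compact set that does not depend on the contamination. Moreover,
$$
\Psi(C)\succeq(1-\varepsilon)\,\mathcal S(C^{-1/2}\Sigma C^{-1/2}).
$$
By Lemma 1, $\Gamma(C)$ stays in a compact set of shapes.

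For $\varepsilon\ge1/k$, a point mass would force $\|\Psi(C)\|\ge1/k$. This contradicts $\Psi(C)\prec I/k$, so (2) has no solution. ∎

## Appendix H. Proof of Theorem 10

Let $\omega$ be $m$-admissible. Let $\hat C$ minimize $F_m$ for some sample, and put $\pi=\nabla\omega(z(\hat C))$. By Lemma 9, $\pi$ lists the eigenvalues of $S_m(\hat C)$. It therefore sums to one and vanishes outside a set of $m$ indices.

By convexity, $\omega(z)\ge\pi^{\mathsf T}z-c$ for all $z$ and some constant $c$. Average this inequality over the permutations of those $m$ indices, and use the symmetry of $\omega$. We obtain
$$
\omega(z)\ge z_{[m]}-c,
$$
where $z_{[m]}$ is the mean of the $m$ largest coordinates of $z$.

Now let $p=p(D_{m,\epsilon})$. For some $\tau\in(0,1)$,
$$
p=\tau\Big(\frac1m,\dots,\frac1m,0,\dots,0\Big)^{\mathsf T}+\frac{1-\tau}N\,\mathbf 1 .
$$
Consequently,
$$
\omega(z)-p^{\mathsf T}z\ge(1-\tau)(z_{[m]}-\bar z)-c .
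$$
The left-hand side is invariant along $\mathbf 1$. The right-hand side is coercive on $\mathbf 1^\perp$, because $m<N$. So the left-hand side has a minimizer $z$, at which $\nabla\omega(z)=p$.

Take $\Sigma=\operatorname{diag}(e^{z_i})\,D_{m,\epsilon}$. By Lemma 9, the limit of the penalized estimator is $\operatorname{diag}(e^{z_i})$, so $D\propto D_{m,\epsilon}$. Every member of the two-level family therefore occurs for $\omega$. Letting $\epsilon\to0$ as in Appendix E gives
$$
W(\omega)\ge\frac{am}{am-2}\Big(1-\frac1{aN}\Big)\ \text{ if } am>2,\qquad W(\omega)=\infty\ \text{ if } am\le2 .
$$

Conversely, for $k<m$, equation (1) has a solution for almost every sample of size $m$. By geodesic convexity this solution minimizes $F_m$, so $\omega_k$ is $m$-admissible. If $am>2$, letting $k\uparrow m$ in (8) gives the matching upper bound. ∎
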